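# The least favourable covariance for Moore–Penrose shrinkage estimators in high-dimensional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The estimators of Chételat and Wells (2012) and Foroushani and Nkurunziza (2023a) improve on a Gaussian sample mean $X$ by using the Moore–Penrose inverse $S^+$ of a Wishart matrix with $m$ degrees of freedom in dimension $p>m$. Their risk depends on the unknown covariance $\Sigma$, even when the mean is zero. We ask which covariance is the worst, and give three results. First, the nonzero eigenvalues of $\Sigma S^+$ lie, jointly and in stochastic order, between those of two standard inverse Wishart matrices with $p$ and $m$ degrees of freedom. Both bounds are sharp. Second, we obtain the corresponding bounds for $X^\top S^+X$, and with them the exact size of the MANOVA tests based on $S^+$. Third, we find the largest risk reduction of the James–Stein rules and the reduction that they guarantee. For a mean vector, the guarantee is exact at every noncentrality. For a mean matrix, it is exact at the origin and is determined up to absolute constants elsewhere.

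## 1. Introduction

Our starting point is the work of Foroushani and Nkurunziza (2023a) on estimating a $p\times q$ Gaussian mean matrix when the sample covariance is singular. Extending Chételat and Wells (2012), they give conditions under which a shrinkage rule driven by $F=\operatorname{tr}(X^\top S^+X)$ dominates $X$. Their argument turns on the finiteness of $\mathrm E[1/F]$. They report similar simulation results for two covariance matrices, and they ask how the risk reduction is related to the mean.

When $S$ is invertible, the risk of such a rule depends only on the noncentrality matrix. This invariance is lost in high dimension, because the Moore–Penrose inverse does not commute with linear changes of the variables. Dominance therefore leaves a basic question open. *How much of the improvement can an unfavourable covariance remove, and which covariance removes the most?*

We show that the worst case at the origin is the limit in which $\Sigma$ has the same rank $m$ as $S$. The answer has three parts.

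First, soft-thresholding the spectrum of $\Sigma$ stochastically increases all the nonzero eigenvalues of $\Sigma S^+$ at once. It follows that no covariance, in any dimension $p>m$, is worse than the square case $p=m$. We also find the sharp bound within each spiked family.

Second, we transfer this comparison to $X^\top S^+X$. The upper bound holds for all roots at a zero mean, and at every mean when $q=1$. An example shows that it can fail for a nonzero mean matrix.

Third, we derive the range of the risk. For instance, if $q=1$ and $\omega=\theta^\top\Sigma^{-1}\theta$, the risk reduction $\Delta$ of the James–Stein rule of Chételat and Wells satisfies
$$
\frac{(m-2)^2}{p-m+3}\,\mathrm E\Big[\frac1{\chi^2_m(\omega)}\Big]\;\le\;\Delta\;\le\;\frac{(m-2)(p-m+1)}{p-m+3}. \tag{1.1}
$$
The left side is the exact infimum for every $\omega$, and the right side is the global maximum.

Section 2 sets out the model, the earlier work and two preliminary propositions. Section 3 contains the main results. Section 4 evaluates the bounds numerically, and Section 5 concludes. The remaining proofs are in Appendices A and B.

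## 2. Statistical model and some fundamental results

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ for the eigenvalues of a symmetric matrix. The matrix $A_+$ is obtained from $A$ by replacing its negative eigenvalues by zero. A *standard Gaussian* matrix has independent $\mathcal N(0,1)$ entries. Chi-square variables in the same ratio are independent.

For $k\ge m$, $W_k$ denotes an $m\times m$ Wishart matrix with $k$ degrees of freedom and identity scale. We use Bartlett's decomposition of $W_k$, and the fact that $1/(e^\top W_k^{-1}e)\sim\chi^2_{k-m+1}$ for a unit vector $e$ (Muirhead, 1982, Chapter 3).

For random symmetric matrices of the same size, $A\preccurlyeq A'$ means that they can be coupled so that
$$
\lambda_i(A)\le\lambda_i(A')\quad\text{for all } i .
$$
Equivalently, every bounded measurable function that is nondecreasing in each eigenvalue has no larger expectation at $A$ than at $A'$. This order is transitive and is preserved by weak limits (Kamae, Krengel and O'Brien, 1977). For scalars it is the usual stochastic order.

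**Assumption 1.** Let $1\le q\le m<p$ and $d=p-m$. We observe $X=\theta+\Sigma^{1/2}\Xi$ and $S=Y^\top Y$, where $Y=G\Sigma^{1/2}$. Here $\Xi$ and $G$ are independent standard Gaussian matrices of sizes $p\times q$ and $m\times p$, and $\Sigma$ is positive definite with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$.

Put
$$
B=X^\top S^+X,\qquad F=\operatorname{tr}B,\qquad \mu=\Sigma^{-1/2}\theta,\qquad \Omega=\mu^\top\mu,\qquad \omega=\operatorname{tr}\Omega .
$$
The estimators, and their gain over $X$ under invariant quadratic loss, are
$$
\delta_r=\Big(I_p-\frac{r(F)}{F}SS^+\Big)X,\qquad
\Delta(\theta,\Sigma)=pq-\mathrm E\|\Sigma^{-1/2}(\delta_r-\theta)\|^2 .
$$
Foroushani and Nkurunziza (2023a) take $m=nq$ and work with $S/q$, so their function $r$ corresponds to $t\mapsto r(qt)/q$ here.

Several properties of $S^+$ are known. Cook and Forzani (2011) compute its first two moments when $\Sigma\propto I_p$, and Imori and von Rosen (2020) bound them for general $\Sigma$. Bodnar and Parolya (2024) obtain limits of weighted trace moments for well-conditioned $\Sigma$. Tests based on $S^+$ are calibrated asymptotically in Srivastava (2007).

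Two earlier results are closest to ours. The first is that whitening minimizes $\mathrm E\operatorname{tr}(\Sigma S^+)$; see Holzmüller (2021) and the references there. Our lower bound in Theorem 3.1 is the same observation. The second is the case $m=1$ of the two-sided bound (3.1) below, which appears in Drton and Xiao (2016, Section 3) as a statement about Wald statistics. To our knowledge, the upper bound is new for $m\ge2$.

The comparison will not need normality. Call an $m\times p$ random matrix $G$ *right-invariant* if it has rank $m$ almost surely and $GO$ has the law of $G$ for every orthogonal $O$. For such a matrix, and a positive semidefinite $\Sigma$ of rank at least $m$, let
$$
L(\Sigma)=(G\Sigma G^\top)^{-1}G\Sigma,\qquad V(\Sigma)=L(\Sigma)L(\Sigma)^\top .
$$
The law of $V(\Sigma)$ depends on $\Sigma$ only through its eigenvalues, and does so continuously.

**Proposition 2.1.** *(i) A right-invariant matrix can be written as $G=W^{1/2}Q_1^\top$, where $W=GG^\top$ and $Q=(Q_1,Q_2)$ is a Haar orthogonal matrix independent of $W$. With $T=(Q_1^\top\Sigma Q_1)^{-1}Q_1^\top\Sigma Q_2$,*
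$$
V(\Sigma)=W^{-1/2}(I_m+TT^\top)W^{-1/2}. \tag{2.1}
$$

*(ii) Under Assumption 1, $\Sigma^{1/2}S^+\Sigma^{1/2}=L^\top L$ and $B=(\Xi+\mu)^\top L^\top L(\Xi+\mu)$. In particular, the eigenvalues of $V(\Sigma)$ are the nonzero eigenvalues of $\Sigma S^+$.*

*(iii) Under Assumption 1, $B=U^\top W^{-1}U$ with $U=\Xi_1+C$. Here $W$ has the law of $W_p$, $\Xi_1$ is an $m\times q$ standard Gaussian matrix, and $W,\Xi_1,C$ are independent. Moreover,*
$$
\|\Xi\|^2-\|\Sigma^{-1/2}(\delta_r-\theta)\|^2=\frac{2r(F)}{F}\operatorname{tr}(\Xi_1^\top U)-\frac{r^2(F)}{F^2}\|U\|^2. \tag{2.2}
$$

**Proposition 2.2.** *Suppose that Assumption 1 holds and $qm>2$.*

*(i) For all $\theta$ and $\Sigma$, $\mathrm E[1/F]\le(d+1)/(qm-2)$.*

*(ii) If $r$ is bounded and Lipschitz, then $\Delta(\theta,\Sigma)=\mathrm E\,\psi(B)$, where $\tau=\operatorname{tr}(B^2)/F^2\in(0,1]$ and*
$$
\psi(B)=\frac{r(F)}{F}\big\{2(qm-2)-r(F)(d-1+4\tau)\big\}+4r'(F)\{1+r(F)\tau\}. \tag{2.3}
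$$

Both propositions are proved in Appendix A. Risk identities of the form (2.3) are due to Chételat and Wells (2012), Tsukuma and Kubokawa (2015) and Foroushani and Nkurunziza (2023a). We include a proof because the integrability argument in Foroushani and Nkurunziza (2023a,b) bounds $F$ below using the first $m$ rows of $X$. That bound fails when the columns of $X$ are near the null space of $S$. Part (i) confirms their finiteness conclusion with a bound free of $\Sigma$.

## 3. Main results

The key observation is that subtracting a multiple of the identity from $\Sigma$ leaves the block $Q_1^\top\Sigma Q_2$ unchanged.

**Lemma 3.1.** *Let $G$ be right-invariant, $p>m$, and $\Sigma$ positive definite.*

*(i) If $0\le s\le\lambda_p$ and $s<\lambda_m$, then $V(\Sigma)\preccurlyeq V(\Sigma-sI_p)$.*

*(ii) If $0\le s<1/\lambda_1$, then $V(\Sigma)\preccurlyeq V\big((\Sigma^{-1}-sI_p)^{-1}\big)$.*

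*Proof.* Partition $K=Q^\top\Sigma Q$ and $H=K^{-1}$ according to $(Q_1,Q_2)$. Then $T=K_{11}^{-1}K_{12}=-H_{12}H_{22}^{-1}$. Let $T_s$ be the corresponding matrix for the modified covariance, with the same $Q$.

In case (i), $\Sigma-sI_p$ is positive semidefinite of rank at least $m$. Hence $K_{11}-sI_m$ is almost surely positive definite, and in the Löwner order
$$
T_s^\top T_s=K_{21}(K_{11}-sI_m)^{-2}K_{12}\;\ge\;K_{21}K_{11}^{-2}K_{12}=T^\top T .
$$
In case (ii), similarly,
$$
T_sT_s^\top=H_{12}(H_{22}-sI_d)^{-2}H_{21}\;\ge\;TT^\top .
$$
In both cases $D\le D_s$, where $D$ and $D_s$ are the diagonal matrices of ordered eigenvalues of $TT^\top$ and $T_sT_s^\top$.

Multiplying $Q_1$ on the right by a fixed orthogonal matrix shows that the laws of $TT^\top$ and $T_sT_s^\top$ are invariant under orthogonal conjugation. Let $O$ be an $m\times m$ Haar matrix independent of $(W,Q)$. By (2.1), the two sides of
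$$
W^{-1/2}(I_m+ODO^\top)W^{-1/2}\;\le\;W^{-1/2}(I_m+OD_sO^\top)W^{-1/2}
$$
have the laws of the two matrices to be compared. ∎

The shift in part (i) stops when an eigenvalue reaches zero. At that point a variable drops out of the problem, and the lemma applies again in lower dimension. Throughout, let $\Sigma_\varepsilon=\operatorname{diag}(I_m,\varepsilon I_d)$.

**Theorem 3.1.** *Let $G$ be right-invariant, let $G_{(m)}$ consist of its first $m$ columns, and let $\Sigma$ be positive definite.*

*(i) For $0\le s<\lambda_m$, $\;V(\Sigma)\preccurlyeq V\big((\Sigma-sI_p)_+\big)$.*

*(ii) $(GG^\top)^{-1}\preccurlyeq V(\Sigma)\preccurlyeq(G_{(m)}G_{(m)}^\top)^{-1}$. In particular, under Assumption 1,*
$$
W_p^{-1}\;\preccurlyeq\;V(\Sigma)\;\preccurlyeq\;W_m^{-1}. \tag{3.1}
$$
*The lower bound is $V(I_p)$, and the upper bound is the limit of $V(\Sigma_\varepsilon)$ as $\varepsilon\downarrow0$.*

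*Proof.* We may take $\Sigma$ diagonal. If only its first $k\ge m$ diagonal entries are nonzero, then $V(\Sigma)$ is the same function of the leading $k\times k$ block and of the first $k$ columns of $G$. These columns form a right-invariant $m\times k$ matrix. When $k=m$, all factors are square and invertible, so
$$
V=(G_{(m)}G_{(m)}^\top)^{-1} \tag{3.2}
$$
whatever the $m$ nonzero eigenvalues are.

(i) We use induction on $p\ge m$. For $p=m$, both sides equal (3.2). Let $p>m$. If $s\le\lambda_p$, apply Lemma 3.1(i). Otherwise $\lambda_p<s<\lambda_m$, and that lemma gives $V(\Sigma)\preccurlyeq V(\Sigma-\lambda_pI_p)$. Delete the zero eigenvalues of $\Sigma-\lambda_pI_p$ and the corresponding columns of $G$. The induction hypothesis, with threshold $s-\lambda_p$, gives the claim.

(ii) The lower bound follows from (2.1). If $\lambda_m>\lambda_{m+1}$, the upper bound follows from (i) with $s=\lambda_{m+1}$, together with (3.2). The case $\lambda_m=\lambda_{m+1}$ and the limit of $V(\Sigma_\varepsilon)$ follow by continuity. ∎

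In a regression with design $Y$ and unit noise variance, $\operatorname{tr}V(\Sigma)=\operatorname{tr}(\Sigma S^+)$ is the variance term in the prediction risk of minimum-norm least squares. So no Gaussian design with $p>m$ has a variance term with heavier upper tail probabilities than at the interpolation threshold $p=m$. The theorem also has a geometric form.

**Corollary 3.1.** *Let $\mathcal E$ be a uniformly distributed $m$-dimensional subspace of $\mathbb R^p$, and let $\Sigma$ be positive definite. The principal angles between $\mathcal E$ and $\Sigma\mathcal E$ are jointly stochastically smaller than those between $\mathcal E$ and a fixed $m$-dimensional subspace.*

*Proof.* Take $G=Q_1^\top$, where the columns of $Q_1$ span $\mathcal E$. Then $V(\Sigma)^{-1}=Q_1^\top PQ_1$, with $P$ the orthogonal projection onto $\Sigma\mathcal E$. Its eigenvalues are the squared cosines of the first set of angles. Those of $G_{(m)}G_{(m)}^\top$ are the squared cosines of the second set. ∎

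The upper bound improves when the spectrum is flat around its $m$th eigenvalue. For $0\le j<m\le k\le p$, let $R$ be an $m\times m$ upper triangular matrix with independent entries, standard normal above the diagonal, and with
$$
R_{ii}\sim\chi_{m-i+1}\quad(i\le j),\qquad R_{ii}\sim\chi_{k-i+1}\quad(i>j).
$$

**Theorem 3.2.** *Suppose that Assumption 1 holds and $\lambda_{j+1}=\dots=\lambda_k$. Then $V(\Sigma)\preccurlyeq(R^\top R)^{-1}$, and the law of the eigenvalues of this bound is a limit of laws attained within the family. If $j\le m-2$ and $k\ge m+2$, then*
$$
\mathrm E\operatorname{tr}(\Sigma S^+)\le v_{j,k}:=\frac{(m-1)(k-j-1)}{(m-j-1)(k-m-1)}-1. \tag{3.3}
$$

The proof is in Appendix B.

We now turn to $B$. Let $\Xi_0$ be an $m\times q$ standard Gaussian matrix independent of $W_p$ and $W_m$. Let $\mu_0$ be an $m\times q$ matrix with $\mu_0^\top\mu_0=\Omega$, and put
$$
B^{\rm iso}=\Xi_0^\top W_p^{-1}\Xi_0,\qquad
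B^{\rm sq}_\Omega=(\Xi_0+\mu_0)^\top W_m^{-1}(\Xi_0+\mu_0).
$$
The first has the law of $B$ at $(\theta,\Sigma)=(0,I_p)$. The second has the law of $B$ in the square model $p=m$. By Proposition 2.1(ii),
$$
B\to B^{\rm sq}_\Omega\ \text{ in law when }\ \theta=\begin{pmatrix}\mu_0\\0\end{pmatrix},\ \ \Sigma=\Sigma_\varepsilon,\ \ \varepsilon\downarrow0. \tag{3.4}
$$
Along this path the noncentrality matrix stays equal to $\Omega$.

**Theorem 3.3.** *Suppose that Assumption 1 holds.*

*(i) For all $\theta$ and $\Sigma$, $\;B^{\rm iso}\preccurlyeq B$.*

*(ii) If $\theta=0$, then $B\preccurlyeq B_0^{\rm sq}$.*

*(iii) For all $\theta$ and $\Sigma$, and every unit vector $c\in\mathbb R^q$,*
$$
c^\top Bc\;\preccurlyeq\;\chi^2_m(c^\top\Omega c)\big/\chi^2_1 .
$$

*Proof.* (i) By Proposition 2.1(iii), conditionally on $C$ the eigenvalues of $B$ are the roots of a classical noncentral MANOVA problem, in dimension $m$ with $p$ error degrees of freedom. Perlman and Olkin (1980) prove that in this problem every test which rejects for large values of a coordinatewise nondecreasing function of the roots is unbiased. That is, the noncentral roots dominate the central roots in the order $\preccurlyeq$. Averaging over $C$ gives (i).

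(ii) At $\theta=0$, Proposition 2.1(ii) shows that $B$ has the law of $\Xi_0^\top D_V\Xi_0$. Here $D_V$ is the diagonal matrix of eigenvalues of $V(\Sigma)$, independent of $\Xi_0$. This expression is increasing in $D_V$, so (3.1) applies.

(iii) Replacing $X$ by $Xc$, we may assume $q=1$. By (ii), we may also assume $\omega>0$. Let $M$ be the $(m+1)\times p$ matrix with first row $X^\top$ and remaining rows $Y$, and put $A=(MM^\top)^{-1}$. Let $v(M)$ be a unit eigenvector for the largest eigenvalue of $A$, which is almost surely simple.

Put $z=(YY^\top)^{-1}YX$, so that $F=\|z\|^2$. Block inversion gives $Ae_1=A_{11}(1,-z^\top)^\top$. The elementary inequality behind the case $m=1$ of (3.1) now yields
$$
\frac1{1+F}=\frac{(e_1^\top Ae_1)^2}{e_1^\top A^2e_1}\;\ge\;\frac{e_1^\top Ae_1}{\lambda_1(A)}\;\ge\;\big(e_1^\top v(M)\big)^2. \tag{3.5}
$$

Let $O$ be an independent Haar matrix of order $m+1$, and put $\tilde M=OM$ and $u=Oe_1$. Then $|e_1^\top v(M)|=|u^\top v(\tilde M)|$. Given $u$, the matrix $\tilde M$ has mean $u\theta^\top$ and independent Gaussian rows with covariance $\Sigma$. Hence, given $\tilde M$, the density of $u$ on the unit sphere is proportional to $\exp(u^\top h)$, where $h=\tilde M\Sigma^{-1}\theta$. Since $M\Sigma^{-1}\theta\sim\mathcal N(\omega e_1,\omega I_{m+1})$, the law of $\|h\|$ depends only on $m$ and $\omega$.

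We claim that, under this conditional density, $\mathrm P(|u^\top v|\le t)$ is largest among unit vectors $v$ when $v\perp h$. Take a plane containing $h$ and $v$. Let the projection of $u$ on it have length $\rho$ and angle $\varphi$, measured from $h$. Given $\rho$, the density of $\varphi$ on $\mathbb R/\pi\mathbb Z$ is proportional to $\cosh(\rho\|h\|\cos\varphi)$. It is symmetric about $0$ and decreases with the distance from $0$. The event $|u^\top v|\le t$ is an arc centred at the direction orthogonal to $v$, and its length depends only on $t/\rho$. Such an arc has the largest probability when it is centred at $0$. This proves the claim.

The maximal probability depends only on $t$ and $\|h\|$; call it $\pi_t(\|h\|)$. By (3.5),
$$
\mathrm P\big(1/(1+F)\le t^2\big)\le\mathrm E\,\pi_t(\|h\|).
$$
Finally, repeat the argument in the square model with the same $\omega$, taking for $v(M)$ a unit vector in the null space of $M^\top$. There $v(M)\propto(1,-z^\top)^\top$, so $1/(1+F)=(e_1^\top v(M))^2$. Also $v(\tilde M)\perp h$. The last display is therefore an equality in the square model, where $F\sim\chi^2_m(\omega)/\chi^2_1$. ∎

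**Corollary 3.2.** *Under Assumption 1, let $\phi(B)$ be a continuous function of the eigenvalues of $B$, nondecreasing in each. For every $t$,*
$$
\sup_\Sigma \mathrm P_{0,\Sigma}\big(\phi(B)>t\big)=\mathrm P\big(\phi(B_0^{\rm sq})>t\big),\qquad
\min_\Sigma \mathrm P_{0,\Sigma}\big(\phi(B)>t\big)=\mathrm P\big(\phi(B^{\rm iso})>t\big).
$$

*Proof.* Apply Theorem 3.3(i)–(ii). The supremum is reached in the limit (3.4), because $\{\phi>t\}$ is open. ∎

Thus the Moore–Penrose versions of the Lawley–Hotelling, Wilks, Pillai and Roy tests have an exact size that does not depend on $p$. It is the size of the classical test in dimension $m$ with $m$ error degrees of freedom.

**Corollary 3.3.** *Suppose that Assumption 1 holds and $qm>2$. The laws of $1/F$ are uniformly integrable over all $(\theta,\Sigma)$. For every noncentrality matrix $\Omega$,*
$$
\frac1{13(qm+\omega)}\;\le\;\inf_{\theta^\top\Sigma^{-1}\theta=\Omega}\mathrm E\Big[\frac1F\Big]\;\le\;\mathrm E\Big[\frac1{\chi^2_{qm}(\omega)}\Big]\;\le\;\frac5{qm+\omega}.
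$$

The proof is in Appendix B.

Parts (ii) and (iii) of Theorem 3.3 suggest that $B\preccurlyeq B_\Omega^{\rm sq}$ might always hold. It fails in the smallest matrix case.

**Example 1.** Let $m=q=2$ and $p=3$. Suppose that $B\preccurlyeq B^{\rm sq}_\Omega$ for all $(\theta,\Sigma)$. We derive a contradiction.

Take $\mu=(te,0)$, with $e$ a unit vector proportional to $\Sigma^{-1}e_3$, and let $t\to\infty$. Then $\lambda_2(B)\to(n^\top L\xi_2)^2$, where $n$ is a unit vector orthogonal to $Le$ and $\xi_2$ is the second column of $\Xi$. The vector $w=L^\top n$ satisfies $Gw=n$ and spans $\operatorname{range}(\Sigma G^\top)\cap e^\perp$. So the limit has the law of $N^2/D$, where
$$
D=\|Gw\|^2/\|w\|^2
$$
and $N$ is an independent standard normal variable. In the square model, $w$ spans the fixed line $e^\perp$, so $D\sim\chi^2_2$. Our supposition therefore gives $N^2/D\preccurlyeq N^2/\chi^2_2$.

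Rotating the rows of $G$ does not change $D$, so we may take
$$
G=\begin{pmatrix}g_1&g_2&0\\h_1&h_2&\rho\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}1&0&b\\0&\eta&\kappa\\b&\kappa&1+b^2+\kappa^2/\eta\end{pmatrix}.
$$
Here $\eta>0$, the variables $g_i,h_i$ are standard normal, $\rho\sim\chi_2$, and all five are independent. Then $w\propto\Sigma(g_1,g_2,0)^\top$. Letting $\eta\downarrow0$, the comparison persists with
$$
D=\frac{g_1^2+(h_1+s\rho)^2}{1+s^2},\qquad s=b+\kappa g_2/g_1 .
$$
Divide $\mathrm P(|N|\le x\sqrt D)\ge\mathrm P(|N|\le x\rho)$ by $x$ and let $x\downarrow0$. This gives $\mathrm E\sqrt D\ge\mathrm E\rho$. In other words, for all real $b$ and $\kappa$,
$$
J_\kappa(b):=\mathrm E\,\Phi(g_1,b+\kappa g_2/g_1)\ge0,\qquad
\Phi(x,s):=\mathrm E\sqrt{\frac{x^2+(h_1+s\rho)^2}{1+s^2}}-\mathrm E\rho .
$$

Jensen's inequality and the bound $\sqrt y\le(y+\rho^2)/(2\rho)$ give
$$
-\frac{\mathrm E\rho}{1+s^2}\le\Phi(x,s)\le\frac{(1+x^2)\,\mathrm E[1/\rho]}{2(1+s^2)} .
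$$
For fixed $s$, we have $g_1^2+(h_1+s\rho)^2=\|G(1,0,s)^\top\|^2\sim(1+s^2)\chi^2_2$, and so $\mathrm E\,\Phi(g_1,s)=0$. By Fubini's theorem, $\int J_\kappa(b)\,\mathrm db=0$. Hence $J_\kappa=0$ almost everywhere.

Let $\hat\Phi$ be the Fourier transform of $\Phi$ in its second argument. Transforming $J_\kappa$ gives
$$
\mathrm E\big[\hat\Phi(g_1,y)\exp\{-\kappa^2y^2/(2g_1^2)\}\big]=0\qquad\text{for all }\kappa,\ y .
$$
The function $\hat\Phi(x,y)$ is even and continuous in $x$. Uniqueness of Laplace transforms forces $\hat\Phi(x,y)=0$ for all $x$ and all $y\ne0$, so $\Phi\equiv0$. This contradicts $\Phi(x,0)\ge|x|-\mathrm E\rho$. ∎

We can now answer the question of the introduction. For $a>0$, put
$$
\alpha=2a(qm-2)-a^2(d-1),\qquad \beta=4a^2 .
$$

**Theorem 3.4.** *Suppose that Assumption 1 holds and $qm>2$. Let $r\equiv a$ (the James–Stein rule) or $r(F)=\min(F,a)$ (its positive part), where*
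$$
0<a\le\frac{2(m-2)}{d+3}\ \text{ if } q=1,\qquad 0<a\le\frac{2(qm-2)}{d+11}\ \text{ if } q\ge2. \tag{3.6}
$$

*(i) The maximum of $\Delta(\theta,\Sigma)$ over all parameters is $\Delta(0,I_p)=\mathrm E\,\psi(B^{\rm iso})$.*

*(ii) $\inf_\Sigma\Delta(0,\Sigma)=\mathrm E\,\psi(B_0^{\rm sq})$. More generally, if the gain is averaged over $\theta$ with independent $\mathcal N_p(0,t\Sigma)$ columns, its infimum over $\Sigma$ is $\mathrm E\,\psi\big((1+t)B_0^{\rm sq}\big)$.*

*(iii) If $q=1$, then for every $\omega\ge0$,*
$$
\inf_{\theta^\top\Sigma^{-1}\theta=\omega}\Delta(\theta,\Sigma)=\mathrm E\,\psi\big(\chi^2_m(\omega)/\chi^2_1\big).
$$
*For $r\equiv a$, this equals $(\alpha-\beta)\,\mathrm E[1/\chi^2_m(\omega)]$.*

*(iv) If $q\ge2$ and $r\equiv a$, then for every $\Omega$,*
$$
\frac{\alpha}{20(qm+\omega)}\le\inf_{\theta^\top\Sigma^{-1}\theta=\Omega}\Delta(\theta,\Sigma)\le\alpha\,\mathrm E\Big[\frac1{\chi^2_{qm}(\omega)}\Big]\le\frac{5\alpha}{qm+\omega}.
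$$

*Proof.* We first show that $\psi$ is nonincreasing in each eigenvalue $b_i$ of $B$. For $r\equiv a$, formula (2.3) reads $\psi=(\alpha-\beta\tau)/F$. If $q=1$, then $\tau=1$, and (3.6) says that $\alpha\ge\beta$. If $q\ge2$, then (3.6) says that $\alpha\ge3\beta$, and
$$
F^2\,\frac{\partial\psi}{\partial b_i}=-\alpha+3\beta\tau-\frac{2\beta b_i}{F}\le0 .
$$
For the positive part, $\psi$ has the same form on $\{F>a\}$ and equals $2qm-(d-1)F$ on $\{F<a\}$. It jumps down by $4(1+a\tau)$ as $F$ crosses $a$, so it is again nonincreasing.

Proposition 2.2 and Theorem 3.3 now give (i), and the lower bounds in (ii) and (iii). For the averaged gain, note that marginally $X$ has independent $\mathcal N_p(0,(1+t)\Sigma)$ columns, which multiplies the central $B$ by $1+t$.

Next, $|\psi|$ is at most a constant times $1+1/F$, and $\psi$ is continuous off the null event $\{F=a\}$. By the uniform integrability in Corollary 3.3, expectations of $\psi$ converge along (3.4). The lower bounds are therefore the infima.

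In (iv), we have $2\alpha/(3F)\le\psi\le\alpha/F$, and Corollary 3.3 applies. ∎

The constant $a_*=(qm-2)/(d+3)$ satisfies (3.6) if $q=1$ or $d\ge5$. For $q=1$ it gives (1.1). At the origin, the best and worst gains in (1.1) differ by exactly the factor $p-m+1$.

A large noncentrality does not by itself make the gain small. Let $q=1$, $r\equiv a_*$, $\Sigma=\operatorname{diag}(I_{p-1},\varepsilon)$ and $\mu=\sqrt\omega\,e_p$. As $\varepsilon\downarrow0$, Proposition 2.1(ii) gives $F\to\chi^2_m/\chi^2_d$ in law. Hence $\Delta\to(m-2)d/(d+3)$ for every $\omega$, which is the fraction $d/(d+1)$ of the global maximum.

## 4. Numerical study

We evaluate the bounds at $\theta=0$ for the rule $r\equiv a_*$. The values below come from closed formulas, not from simulation.

At the origin, $F$ has the law of $\operatorname{tr}(\Xi_0^\top V\Xi_0)$. The norm and direction of $\Xi_0$ are independent, so Jensen's inequality gives $\mathrm E[1/F]\ge m/\{(qm-2)\,\mathrm E\operatorname{tr}V\}$. Also $\psi\ge(\alpha-\beta)/F$. By (3.3), every $\Sigma$ with $\lambda_{j+1}=\dots=\lambda_p$ therefore satisfies
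$$
\Delta(0,\Sigma)\ge\frac{(qm-2)\,m}{(d+3)\,v_{j,p}} .
$$
In the other direction, Theorem 3.4(iv) gives
$$
\inf_\Sigma\Delta(0,\Sigma)\le\frac{(qm-2)(d+7)}{(d+3)^2}.
$$
We take the designs of Foroushani and Nkurunziza (2023a) with $q=3$, $n=p/8$ and $m=nq$.

| $p$ | $m$ | Gain at $\Sigma=I_p$ | Gain with one spike of any size | Infimum over all $\Sigma$ |
|---|---|---|---|---|
| 16 | 6 | $\ge11.0$ | $\ge7.8$ | $\le1.61$ |
| 24 | 9 | $\ge19.4$ | $\ge15.7$ | $\le1.70$ |
| 56 | 21 | $\ge54.5$ | $\ge50.1$ | $\le1.78$ |
| 104 | 39 | $\ge108.2$ | $\ge103.5$ | $\le1.80$ |

The two covariances simulated in that paper, with a different function $r$, are $I_p$ and the one-spike matrix $\mathbf 1\mathbf 1^\top+3I_p$. The table shows that both are favourable cases, which is consistent with the similar results reported there. For $p=104$, an unfavourable covariance removes more than 98% of the gain.

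## 5. Concluding remark

For every covariance, the nonzero spectrum of $\Sigma S^+$ is stochastically bracketed by two classical Wishart spectra. This determines the size of the Moore–Penrose MANOVA tests, the best-case gain of the James–Stein rules, and their worst-case gain at the origin. For a mean vector it determines the whole worst-case risk function.

For $q\ge2$ and a fixed nonzero noncentrality matrix, we have found the worst-case gain only up to absolute constants. Example 1 rules out a joint comparison of all the roots in that case. We do not know whether the comparison holds for their sum $F$.

## Appendix A. Proofs of some fundamental results

*Proof of Proposition 2.1.* (i) Right multiplication by an orthogonal matrix leaves $W$ unchanged. So, given $W$, the frame $Q_1=G^\top W^{-1/2}$ is uniformly distributed. Complete it uniformly to an orthogonal matrix $Q$. Substitution gives $L=W^{-1/2}(I_m,T)Q^\top$, and (2.1) follows.

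(ii) Use $S^+=Y^\top(YY^\top)^{-2}Y$ and $L=(YY^\top)^{-1}Y\Sigma^{1/2}$.

(iii) Put $\Xi_i=Q_i^\top\Xi$ and $C=Q_1^\top\mu+T(\Xi_2+Q_2^\top\mu)$. The matrices $W,Q,\Xi_1,\Xi_2$ are independent, and $L(\Xi+\mu)=W^{-1/2}U$. Further,
$$
\Sigma^{-1/2}SS^+X=G^\top L(\Xi+\mu)=Q_1U .
$$
Thus $\Sigma^{-1/2}(\delta_r-\theta)=\Xi-\{r(F)/F\}Q_1U$, which gives (2.2). ∎

*Proof of Proposition 2.2.* (i) Let $U\ne0$ be fixed, and let $UU^\top=\sum_ix_iu_iu_i^\top$ be a spectral decomposition. Then $\operatorname{tr}(U^\top W_k^{-1}U)=\sum_ix_i/c_i$, where $c_i=1/(u_i^\top W_k^{-1}u_i)\sim\chi^2_{k-m+1}$. The inequality between the harmonic and arithmetic means gives
$$
\mathrm E\Big[\frac1{\operatorname{tr}(U^\top W_k^{-1}U)}\Big]\le\frac{\sum_ix_i\,\mathrm Ec_i}{(\sum_ix_i)^2}=\frac{k-m+1}{\|U\|^2}. \tag{A.1}
$$
Take $k=p$ and $U=\Xi_1+C$. Given $C$, the variable $\|U\|^2$ is noncentral chi-square with $qm$ degrees of freedom. Hence $\mathrm E\|U\|^{-2}\le1/(qm-2)$, which proves (i).

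(ii) Put $\gamma(F)=r^2(F)/F^2$ and fix $U\neq0$. The density of $W$ is $f(W)\propto(\det W)^{(d-1)/2}e^{-\operatorname{tr}W/2}$. A line $t\mapsto W_0+tUU^\top$ through a positive definite $W_0$ meets the positive definite cone in a half-line $(t_0,\infty)$. Along it, $F=\sum_i\kappa_i/(1+t\kappa_i)$, where the $\kappa_i$ are the eigenvalues of $U^\top W_0^{-1}U$.

Thus $F\to\infty$ as $t\downarrow t_0$, and $1/F=O(t)$ as $t\to\infty$. So $\gamma(F)f$ vanishes at both ends. Its derivative in $t$ is
$$
f\cdot\Big[-\gamma'(F)\operatorname{tr}(B^2)+\tfrac12\gamma(F)\big\{(d-1)F-\|U\|^2\big\}\Big].
$$
The terms $\gamma'(F)\operatorname{tr}(B^2)$ and $F\gamma(F)$ are $O(1+1/F)$, hence integrable by (i). The remaining term has constant sign. Integrating over all parallel lines, and then over $U$, gives
$$
\mathrm E\big[\gamma(F)\|U\|^2\big]=\mathrm E\Big[\frac{r^2(F)}F(d-1+4\tau)-4r(F)r'(F)\tau\Big]<\infty .
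$$

By the Cauchy–Schwarz inequality, the cross term in (2.2) is integrable. Given $(W,C)$, the map $U\mapsto r(F)U/F$ is weakly differentiable, with derivatives of order $1+\|U\|^{-2}$. These are integrable because $qm>2$. The identity of Stein (1981) gives
$$
\mathrm E\Big[\frac{r(F)}F\operatorname{tr}(\Xi_1^\top U)\Big]=\mathrm E\Big[(qm-2)\frac{r(F)}F+2r'(F)\Big].
$$
Substituting the last two displays in (2.2) yields (2.3). ∎

## Appendix B. On the derivation of the main results

*Proof of Theorem 3.2.* By continuity we may assume that $\Sigma$ is diagonal with
$$
\lambda_1>\dots>\lambda_{j+1}=\dots=\lambda_k>\lambda_{k+1},
$$
where $\lambda_{p+1}=0$. Theorem 3.1(i), with $s=\lambda_{k+1}$, reduces the problem to $p=k$. If $k=m$ or $j=0$, then $V^{-1}$ and $R^\top R$ both have the law of $W_k$. Let $k>m$ and $j\ge1$, and argue by induction on $j$.

Rotating the rows of $G$ does not change the eigenvalues of $V$, so we may write
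$$
G=\begin{pmatrix}\rho&g^\top\\0&G_0\end{pmatrix},
$$
where $\rho\sim\chi_m$, the blocks $g$ and $G_0$ are standard Gaussian, and all three are independent. For $y\in\mathbb R^m$, the vector $L(\Sigma)^\top y$ minimizes $w^\top\Sigma^{-1}w$ subject to $Gw=y$. Its squared length is $y^\top V(\Sigma)y$.

Apply Lemma 3.1(ii) and let $s\uparrow1/\lambda_1$. Write $w=(w_1,w_0^\top)^\top$ and $y=(y_1,y_0^\top)^\top$. The quadratic form tends to $w_0^\top\Sigma_0^{-1}w_0$, where
$$
\Sigma_0=\operatorname{diag}\big((\lambda_i^{-1}-\lambda_1^{-1})^{-1}\big)_{2\le i\le k}.
$$
This form is positive definite on the null space of $G$, so the minimizers converge. Let $L_0$ and $V_0$ be formed from $(G_0,\Sigma_0)$. The limiting minimizer is
$$
w_0=L_0^\top y_0,\qquad w_1=(y_1-g^\top L_0^\top y_0)/\rho .
$$
The vector $\zeta=V_0^{-1/2}L_0g$ is standard Gaussian and independent of $(\rho,G_0)$. The squared length of the limiting minimizer is $\|\tilde R^{-1}y\|^2$, where
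$$
\tilde R=\begin{pmatrix}\rho&\zeta^\top\\0&V_0^{-1/2}\end{pmatrix}.
$$
Hence $V(\Sigma)\preccurlyeq(\tilde R^\top\tilde R)^{-1}$, and
$$
\tilde R^\top\tilde R=\begin{pmatrix}\rho\\ \zeta\end{pmatrix}\begin{pmatrix}\rho\\ \zeta\end{pmatrix}^{\!\top}+\begin{pmatrix}0&0\\0&V_0^{-1}\end{pmatrix}. \tag{B.1}
$$

The matrix $R^\top R$ has the same form, with $R_0^\top R_0$ in place of $V_0^{-1}$. Here $R_0$ is the triangular matrix for the indices $(j-1,m-1,k-1)$. By the induction hypothesis, $R_0^\top R_0\preccurlyeq V_0^{-1}$. Since $\zeta$ is spherical, the lower block in (B.1) may be replaced by its diagonal matrix of eigenvalues without changing the law of the spectrum. Therefore $R^\top R\preccurlyeq\tilde R^\top\tilde R$, which proves the bound.

For sharpness, let $\lambda_{k+1},\dots,\lambda_p$ tend to zero, and then let $\lambda_1,\dots,\lambda_j$ tend to infinity one after another. Each of the latter limits is described by (B.1), so the iterated limit has the spectrum of $(R^\top R)^{-1}$ in law.

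Finally, $\|R^{-1}\|^2=\|R_0^{-1}\|^2+(1+\|\zeta^\top R_0^{-1}\|^2)/\rho^2$. Hence
$$
1+\mathrm E\|R^{-1}\|^2=\frac{m-1}{m-2}\,\big(1+\mathrm E\|R_0^{-1}\|^2\big).
$$
After $j$ steps the factors multiply to $(m-1)/(m-j-1)$. What remains is a Wishart matrix of order $m-j$ with $k-j$ degrees of freedom, whose inverse has expected trace $(m-j)/(k-m-1)$. This gives (3.3). ∎

*Proof of Corollary 3.3.* Theorem 3.3(i) gives $1/F\preccurlyeq1/\operatorname{tr}B^{\rm iso}$. The right side is integrable by Proposition 2.2(i), which proves uniform integrability.

For the first inequality, let $\zeta\sim\mathcal N_q(0,I_q)$ be independent of $B$, and put $\ell=\mathrm E\log\chi^2_1=-1.2703\ldots$. By Theorem 3.3(iii), the positive parts of all logarithms below are integrable. Given $B$, the ratio $\zeta^\top B\zeta/F$ is a convex combination of $\chi^2_1$ variables. Concavity of the logarithm gives
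$$
\mathrm E\log(\zeta^\top B\zeta)\ge\mathrm E\log F+\ell .
$$
Conditioning on $\zeta$ instead, Theorem 3.3(iii) and Jensen's inequality give
$$
\mathrm E\log(\zeta^\top B\zeta)\le\mathrm E\log\big(m\|\zeta\|^2+\zeta^\top\Omega\zeta\big)-\ell\le\log(qm+\omega)-\ell .
$$
Hence $\mathrm E[1/F]\ge\exp(-\mathrm E\log F)\ge e^{2\ell}/(qm+\omega)$, and $e^{2\ell}>1/13$.

For the second inequality, $\mathrm E[1/F]\to\mathrm E[1/\operatorname{tr}B_\Omega^{\rm sq}]$ along (3.4). By (A.1) with $k=m$, this limit is at most $\mathrm E[1/\chi^2_{qm}(\omega)]$.

For the third, put $\nu=qm\geq 3$ and let $J$ be Poisson with mean $\omega/2$. Then $h:=\mathrm E[1/\chi^2_\nu(\omega)]=\mathrm E[1/(\nu-2+2J)]$. We have
$$
\nu h\le\frac{\nu}{\nu-2}\le3,\qquad \omega h=\mathrm E\Big[\frac{2J}{\nu-4+2J};\,J\ge1\Big]\le2 ,
$$
so $(\nu+\omega)h\le5$. ∎
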